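\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Age of information scheduling with no buffers, random arrivals and unreliable channels: A bounded number of spare channels nearly attains Whittle's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Index policies for Age of Information (AoI) scheduling rest on Whittle's relaxation, in which the limit of $M$ simultaneous transmissions holds only on average. Ni\~no-Mora obtained the Whittle index for a model with no buffers, random arrivals, unreliable channels and general nondecreasing costs. We determine how closely a feasible schedule can follow the relaxation in that model under the average criterion. We assume that each user's probability $p_n$ of an arrival followed by a successful transmission lies strictly between $0$ and $1$. With $M$ channels, the optimal cost can exceed Whittle's bound by an arbitrarily large factor. We prove that $K$ spare channels reduce this factor to $1+\varepsilon$, where $K$ depends only on $\varepsilon$ and on how close the $p_n$ come to $0$ and $1$. It does not depend on the number of users, the number of channels or the costs. The guarantee holds for every user and every tail probability of its AoI simultaneously. For a fixed range of the $p_n$ we obtain $K=O(\varepsilon^{-1}\log^2(2/\varepsilon))$, and order $\varepsilon^{-1}$ is necessary even when all $p_n=1/2$.
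\end{abstract}

\section{Introduction}
\label{s:intro}
The \emph{Age of Information} (AoI) of a receiver is the age of the freshest update that it holds. See Kaul et al.~\cite{kaul} and the survey~\cite{yates}. Applications penalize staleness in very different ways. A monitor may care about the mean AoI, an alarm system about a very small probability of exceeding a deadline, and the controller of an unstable plant about an exponential moment. This motivates scheduling models with arbitrary nondecreasing AoI costs.

\subsection{AoI Cost Minimization and Whittle's Relaxation}
Sharing $M$ channels among $N$ users so as to minimize AoI costs is a \emph{restless multi-armed bandit problem} (RMABP). Whittle~\cite{whittle} proposed to relax such problems by imposing the capacity constraint only on average. The users then decouple, and the relaxed problem yields both a lower bound on the cost and a priority index.

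Ni\~no-Mora~\cite{nm} carried out this analysis for a model with no buffers, random arrivals, unreliable channels and general nondecreasing costs. He proved that threshold policies solve the single-user subproblems and evaluated the index in closed form. That paper gives no performance guarantee for the $N$-user system. We ask whether the performance promised by the relaxation can be delivered when the constraint must hold in every slot.

Two features of the model make this doubtful. First, the number of users who wish to transmit fluctuates from slot to slot on the scale $\sqrt M$, and a packet that finds no channel is lost. Second, a general cost may be concentrated on events of arbitrarily small probability. Making congestion rare therefore does not suffice for a guarantee on the relative cost. We show that a \emph{bounded} number of spare channels overcomes both difficulties.

\subsection{Related Prior Work: Performance Guarantees for AoI Scheduling}
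Kadota et al.~\cite{kadota} proved approximation ratios for several policies under linear costs. Hsu et al.~\cite{hsu} derived the Whittle index for random arrivals with no buffers, and Tripathi and Modiano~\cite{tripathi} did so for nonlinear costs with deterministic arrivals. Maatouk et al.~\cite{maatouk} and Kriouile et al.~\cite{kriouile} established asymptotic optimality of Whittle's policy, in the sense of Weber and Weiss~\cite{ww}, for linear costs under additional conditions.

For finite-state restless bandits, Hong et al.~\cite{hong} obtained a gap of $O(1/\sqrt N)$ per arm under a synchronization assumption. Zhang et al.~\cite{zhang} obtained the same rate for fully heterogeneous arms under a mixing assumption. These bounds are additive and scale with the largest one-period reward. They do not control the relative error in a small violation probability, nor do they cover unbounded costs.

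With deterministic arrivals, reliable channels and hard deadlines, the problem is known as windows scheduling. Bar-Noy and Ladner~\cite{bnl} showed that a load $\rho$ can then be scheduled on $\rho+O(\log(2+\rho))$ channels. See Wang et al.~\cite{wang} for the AoI formulation, and Kleinberg and Mishra~\cite{km} for NP-hardness. Such schedules are fixed in advance and cannot react to missing or lost packets.

We use several ideas from earlier work. Granting an algorithm extra capacity is the resource augmentation method of~\cite{kp,pstw}. Driving a system by independent, partly simulated copies of the relaxed single-user processes is the idea of~\cite{hong}. Our delay bound adapts the workload formula of Loynes~\cite{loynes}. In many-server queues, a bounded number of spare servers is known to keep waiting times comparable to service times; see Atar~\cite{atar}.

\subsection{Contributions over Prior Work}
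All results concern the average criterion and users with $0<p_n<1$, where $p_n$ is the product of the arrival and transmission success probabilities.
\begin{enumerate}
\item We show that any collection of threshold policies with average load $\rho$ can be emulated on $\rho+K$ channels (Theorem~\ref{the:main}). Each user loses at most a factor $1+\varepsilon$, for all nonnegative nondecreasing costs at once. The number $K$ depends only on $\varepsilon$, $\min_n p_n$ and $\max_n p_n$.

\item We deduce that every performance achievable in Whittle's relaxation is achievable, within a factor $1+\varepsilon$, with $K+1$ spare channels (Theorem~\ref{the:relax}). Up to these two allowances, a single linear inequality on work rates thus describes which AoI tail probabilities can be achieved jointly.

\item We show that both allowances are needed to match the relaxation, already when all $p_n=1/2$ (Propositions~\ref{pro:zero} and~\ref{pro:eps}). Without spare channels the ratio is unbounded. A ratio $1+\varepsilon$ requires $\Omega(1/\varepsilon)$ of them, so the dependence of $K$ on $\varepsilon$ is optimal up to a squared logarithm.
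\end{enumerate}
Our policy uses the Whittle index to choose thresholds, but it is not a priority-index policy. Table~\ref{tab:prior} places the result among earlier guarantees.

\begin{table}[H]
\caption{Guarantees relative to the average capacity constraint.}
\label{tab:prior}
\centering\small
\begin{tabular}{llll}
\toprule
& \textbf{Setting} & \textbf{Spare channels} & \textbf{Guarantee}\\
\midrule
\cite{maatouk,kriouile} & linear costs, fixed user classes & none & asymptotic optimality\\
\cite{hong,zhang} & finite states, bounded costs & none & additive, $O(1/\sqrt N)$ per arm\\
\cite{bnl} & hard deadlines, $p_n=1$ & $O(\log M)$ & all deadlines met\\
this paper & nondecreasing costs, $0<p_n<1$ & independent of $N,M$ & factor $1+\varepsilon$ per user\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Structure of the Paper}
Section~\ref{s:model} presents the model. Section~\ref{s:relax} discusses the relaxation and states the main results. Section~\ref{s:policy} constructs the policy, and Section~\ref{s:analysis} analyzes it. Section~\ref{s:lower} proves the lower bounds, and Section~\ref{s:disc} concludes. Two appendices contain the proof of a fluctuation estimate.

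\section{System Model and RMABP Formulation}
\label{s:model}
We use the model of~\cite{nm}. A base station serves users $n=1,\dots,N$ in slots $t=0,1,\dots$. At the start of each slot, a packet for user $n$ arrives with probability $\lambda_n$. The controller observes the arrivals and attempts to transmit at most $M$ of them. The other packets are lost. An attempt for user $n$ succeeds with probability $\mu_n$, and its result is known by the end of the slot. All arrivals and transmission results are independent. We call a successful attempt a \emph{delivery} and write
\[
p_n\triangleq\lambda_n\mu_n,\qquad q_n\triangleq1-p_n.
\]

The AoI $X_n(t)\in\{1,2,\dots\}$ starts from an arbitrary fixed value. It satisfies $X_n(t+1)=1$ if user $n$ has a delivery in slot $t$, and $X_n(t+1)=X_n(t)+1$ otherwise. A \emph{cost function} is a nonnegative nondecreasing function $c$ on $\{1,2,\dots\}$. User $n$ has cost function $c_n$.

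\begin{assumption}
\label{ass:main}
For every user $n$:
\begin{enumerate}[label=(\roman*),nosep]
\item $0<p_n<1$;
\item $\sum_{i\geqslant1}c_n(i)q_n^i<\infty$.
\end{enumerate}
\end{assumption}

Part (ii) is the growth condition of~\cite{nm}. Of the users allowed there, part (i) excludes only those who have both deterministic arrivals and a reliable channel.

Let $A_n(t)$ be the indicator of an attempt for user $n$ in slot $t$. We denote by $\Pi(M)$ the class of nonanticipative, possibly randomized policies with $\sum_nA_n(t)\leqslant M$ in every slot. The \emph{cost metrics} of a policy $\pi$ are
\[
F_n^\pi(c)\triangleq\limsup_{T\to\infty}\frac1T\,\Ex^\pi\Bigg[\sum_{t<T}c(X_n(t))\Bigg],\qquad
F^\pi\triangleq\limsup_{T\to\infty}\frac1T\,\Ex^\pi\Bigg[\sum_{t<T}\sum_nc_n(X_n(t))\Bigg].
\]
For $c(i)=1_{\{i>j\}}$, the first metric is the long-run probability that the user's AoI exceeds $j$. The optimal cost is $F^*(M)\triangleq\inf_{\pi\in\Pi(M)}F^\pi$.

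\section{Whittle's Relaxation and Main Results}
\label{s:relax}
Whittle's relaxation replaces $\Pi(M)$ with the larger class $\Pi^{\rm R}(M)$ of policies such that
\[
\limsup_{T\to\infty}\frac1T\,\Ex^\pi\Bigg[\sum_{t<T}\sum_nA_n(t)\Bigg]\leqslant M.
\]
\emph{Whittle's bound} is $F^{\rm R}(M)\triangleq\inf_{\pi\in\Pi^{\rm R}(M)}F^\pi\leqslant F^*(M)$.

\subsection{Threshold Policies}
For an integer $k\geqslant0$, the \emph{$k$-policy} attempts to transmit an available packet exactly when the AoI exceeds $k$. The time between deliveries to user $n$ is then $k+S$, where $S$ is geometric on $\{1,2,\dots\}$ with parameter $p_n$. Hence its attempt rate, or \emph{work metric}, and its cost metric are
\begin{equation}
\label{eq:metrics}
G_n^k=\frac{\lambda_n}{kp_n+1},\qquad F_n^k(c)=\frac{\Ex[\Gamma(k+S)]}{k+1/p_n},\qquad\text{where }\Gamma(y)\triangleq\sum_{i=1}^yc(i).
\end{equation}
We also allow $k=\infty$, with $G_n^\infty=0$ and $F_n^\infty(c)=\sup_ic(i)$. The \emph{load} of a threshold vector $\mathbf k=(k_n)$ is $\sum_nG_n^{k_n}$.

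It is shown in~\cite[Section 5.3]{nm} that the Whittle index is
\[
\nu_n^*(i)=\mu_n\Bigg[ip_n\sum_{j\geqslant1}q_n^{j-1}c_n(i+j)-\sum_{j=1}^ic_n(j)\Bigg],
\]
and that it is nondecreasing in $i$. From~(\ref{eq:metrics}), $F_n^i(c_n)-F_n^{i-1}(c_n)=\nu_n^*(i)(G_n^{i-1}-G_n^i)$. Thus, under a charge $\nu$ per attempt, an optimal threshold is the number of $i\geqslant1$ with $\nu_n^*(i)\leqslant\nu$.

For $0<g\leqslant\lambda_n$, the \emph{$g$-mixture} is the random threshold that is supported on two consecutive integers and has mean work metric $g$. The $0$-mixture is $k=\infty$. Let $\Phi_n(g;c)$ be the mean cost metric of the $g$-mixture. The next result shows that mixtures dominate all other policies, for all costs at once.

\begin{lemma}
\label{lma:dom}
For every $\pi\in\Pi^{\rm R}(M)$ there are $g_n\in[0,\lambda_n]$ with $\sum_ng_n\leqslant M$ such that $F_n^\pi(c)\geqslant\Phi_n(g_n;c)$ for all $n$ and all cost functions $c$, and $F^\pi\geqslant\sum_n\Phi_n(g_n;c_n)$.
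\end{lemma}
\begin{proof}
Choose a sequence of horizons along which $T^{-1}\sum_{t<T}\Prob\{X_n(t)=i\}$ converges for all $n$ and $i$. Fix $n$ and call the limits $x_i$. The dynamics give
\[
q_nx_i\leqslant x_{i+1}\leqslant x_i,\qquad\sum_ix_i\leqslant1.
\]
Since $\Prob\{X_n(t+1)=1\}=\mu_n\Ex[A_n(t)]$, the limiting attempt rate is $g_n\triangleq x_1/\mu_n$. Hence $\sum_ng_n\leqslant M$.

Suppose that $g_n>0$, and let $(y_i)$ be the long-run AoI distribution of the $g_n$-mixture, with thresholds $k$ and $k+1$. Then $y_i=x_1\geqslant x_i$ for $i\leqslant k+1$, and $y_{i+1}=q_ny_i$ for $i\geqslant k+2$. So if $x_j>y_j$ for some $j$, then $x_i>y_i$ for all $i\geqslant j$. Since $\sum_ix_i\leqslant\sum_iy_i$, it follows that $\sum_{i\leqslant l}x_i\leqslant\sum_{i\leqslant l}y_i$ for every $l$.

Thus the limiting frequency of $\{X_n>l\}$ is at least its value under the mixture. This also holds if $g_n=0$, as then all $x_i$ vanish. Every cost function is a nonnegative combination of the functions $1_{\{i>l\}}$ with $l\geqslant0$. Fatou's lemma along the chosen horizons gives both claims.
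\end{proof}

Mixtures with $\sum_ng_n\leqslant M$ belong to $\Pi^{\rm R}(M)$, and $\Phi_n(\cdot\,;c_n)$ is continuous with values in $[0,\infty]$. Therefore
\begin{equation}
\label{eq:FR}
F^{\rm R}(M)=\min\Big\{\sum_n\Phi_n(g_n;c_n):0\leqslant g_n\leqslant\lambda_n,\ \sum_ng_n\leqslant M\Big\}.
\end{equation}
This is a separable convex program whose slopes are the negated Whittle indices.

\begin{lemma}
\label{lma:round}
Given $g_n\in[0,\lambda_n]$, there is a random threshold vector such that each $k_n$ is distributed as the $g_n$-mixture and the load never exceeds $\sum_ng_n+1$.
\end{lemma}
\begin{proof}
Ignore the users with $g_n=0$. Let $z_n$ be the probability of the lower threshold of user $n$, and let $e_n\leqslant1$ be the difference between its two work metrics. Every vertex of the polytope $\{z':0\leqslant z_n'\leqslant1,\ \sum_ne_nz_n'=\sum_ne_nz_n\}$ has at most one fractional coordinate. Draw a random vertex with mean $z$, and round that coordinate to $0$ or $1$ without bias.
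\end{proof}

\subsection{Main Results}
Let $\underline p\triangleq\min_np_n$, $\underline q\triangleq\min_nq_n$ and $\omega\triangleq\log(1/(\underline p\,\underline q))$. For $0<\varepsilon\leqslant1$, define
\begin{equation}
\label{eq:K}
K\triangleq\bigg\lceil\frac{C_*}{\varepsilon}\Big(\omega+\frac1{\underline q}\Big)\Big(\omega^2+\log\frac1\varepsilon\Big)^2\bigg\rceil,
\end{equation}
where $C_*$ is a sufficiently large absolute constant.

\begin{theorem}
\label{the:main}
Under Assumption~\ref{ass:main}(i), for every threshold vector $\mathbf k$ there is a policy $\pi$ that makes at most $\sum_nG_n^{k_n}+K$ attempts in every slot and satisfies
\[
F_n^\pi(c)\leqslant(1+\varepsilon)F_n^{k_n}(c)\qquad\text{for every user $n$ and every cost function $c$.}
\]
\end{theorem}

The proof occupies Sections~\ref{s:policy} and~\ref{s:analysis}. The theorem has the following consequence.

\begin{theorem}
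\label{the:relax}
Under Assumption~\ref{ass:main}, for all $N$ and $M$:
\begin{enumerate}[label=(\alph*)]
\item for every $\pi\in\Pi^{\rm R}(M)$ there is $\pi'\in\Pi(M+K+1)$ with $F_n^{\pi'}(c)\leqslant(1+\varepsilon)F_n^\pi(c)$ for every user $n$ and every cost function $c$;
\item $F^*(M+K+1)\leqslant(1+\varepsilon)F^{\rm R}(M)\leqslant(1+\varepsilon)F^*(M)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), take $(g_n)$ from Lemma~\ref{lma:dom}. For (b), take a minimizer in~(\ref{eq:FR}). Draw $\mathbf k$ as in Lemma~\ref{lma:round} and apply Theorem~\ref{the:main}. Since $\mathbf k$ takes finitely many values, the resulting policy $\pi'$ satisfies $F_n^{\pi'}(c)\leqslant(1+\varepsilon)\Phi_n(g_n;c)$ for all $n$ and $c$. Both parts follow.
\end{proof}

\section{The Timetable Policy}
\label{s:policy}
Each user follows a private timetable that imitates its threshold policy, and conflicts are resolved by earliest due time. The timetable departs from the threshold policy in two ways. Transmission opportunities are spaced slightly more than one slot apart, which lets a delayed user catch up. After many unsuccessful opportunities the due time stops advancing, which eventually gives an unlucky user top priority.

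\subsection{Groups and Parameters}
Users with $k_n=\infty$ are never served. We divide the rest into groups, one for each value $b=2^j$ with $j\in\mathbb Z$, according to $b/2<p_n/q_n\leqslant b$. Each nonempty group receives its own channels. From now on we consider one group, and $\rho$ denotes its load. Set
\[
p\triangleq\frac b{2+b},\qquad\kappa\triangleq\log(1+b),\qquad\theta\triangleq\frac b{p\varepsilon}=\frac{2+b}\varepsilon,\qquad J\triangleq\Big\lceil\frac{4\kappa}p\Big\rceil.
\]
Every user in the group satisfies $p\leqslant p_n\leqslant\log(1/q_n)\leqslant\kappa\leqslant b$. For a large absolute constant $C_0$, define
\begin{gather*}
H\triangleq C_0\Big(J^2+\log\frac{2\theta}p\Big),\qquad w\triangleq\Big\lceil\frac{H+C_0\log(1+\rho)}{pJ}\Big\rceil,\qquad U\triangleq Jw,\\
\Lambda\triangleq pU,\qquad\eta\triangleq\frac{\varepsilon}{8bU}=\frac1{8\theta\Lambda},\qquad h\triangleq1+\eta.
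\end{gather*}
Here $h$ will be the spacing of opportunities, and $U$ the number of opportunities after which the due time stops. Note that $\Lambda$ lies between $H+C_0\log(1+\rho)$ and twice that value. Hence, for $C_0$ large enough,
\begin{equation}
\label{eq:par}
e^{-\Lambda}\leqslant\frac\eta8,\qquad 2e^{-\Lambda/16}\leqslant\frac\varepsilon4,\qquad\frac14+3J^2\leqslant\frac\Lambda8,\qquad\Big(\frac5\eta+\frac{2\rho}p\Big)\Big(\rho+3+\frac2\eta\Big)\leqslant e^{\Lambda/4}.
\end{equation}

\subsection{Timetables and Number of Channels}
The \emph{timetable} of user $n$ is a doubly infinite sequence of \emph{probes} with independent outcomes. A probe is \emph{empty} with probability $1-\lambda_n$, a \emph{failure} with probability $\lambda_n-p_n$, and a \emph{success} with probability $p_n$. A probe that is not empty is \emph{loaded}.

The sequence is cut into \emph{jobs}, each ending at its first success. A job has a real \emph{release time} $r$ and a \emph{size} $S$, which is its number of probes. Its $i$th probe has \emph{due time}
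\[
r+h(\min\{i,U\}-1).
\]
The next job is released at $r+k_n+h\min\{S,U\}$, that is, $k_n+h$ after the last due time of the present job.

We take the timetables to be independent across users and stationary under real time shifts. Almost surely, different users never share a due time. The releases of user $n$ form a stationary renewal process with rate
\[
\alpha_n=\frac1{k_n+h(1-q_n^U)/p_n}.
\]
A job has $1/\mu_n$ loaded probes on average, so the group's loaded probes occur at rate $\sigma\triangleq\sum_n\alpha_n/\mu_n$. Since $q_n^U\leqslant e^{-\Lambda}\leqslant\eta/8$, we have $1\leqslant h(1-q_n^U)\leqslant h$, and hence
\begin{equation}
\label{eq:rates}
\alpha_n\leqslant\frac1{k_n+1/p_n},\qquad\frac{\alpha_n}{\mu_n}\leqslant1,\qquad\frac\rho h\leqslant\sigma\leqslant\rho.
\end{equation}

Call the group \emph{heavy} if $\sigma\geqslant256\Lambda/\eta^2$, and \emph{light} otherwise. It receives $M'$ channels, where
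\[
d\triangleq\begin{cases}\lceil\theta H\rceil&\text{if the group is heavy},\\ \lceil512\Lambda/\eta\rceil&\text{if the group is light},\end{cases}
\qquad L\triangleq\lceil\sigma\rceil+2d,\qquad M'\triangleq L+2.
\]
In both cases $d\geqslant\theta H$.

\begin{lemma}
\label{lma:count}
All groups together use at most $\sum_nG_n^{k_n}+K$ channels.
\end{lemma}
\begin{proof}
In a light group, $\rho\leqslant2\sigma\leqslant2^{15}\theta^2\Lambda^3$. Therefore $\Lambda\leqslant2H+2C_0\log(1+2^{15}\theta^2\Lambda^3)$, which gives $\Lambda=O(H)$. So in every group $d=O(\theta H^2)$, and $M'\leqslant\rho+O(\theta H^2)$.

The values of $b$ in use lie in $[\underline p,2/\underline q]$. Thus there are $O(\omega)$ groups, and their values of $\theta$ sum to $O((\omega+1/\underline q)/\varepsilon)$. Finally, $\kappa/p\leqslant2+\log(1+b)$ gives $J=O(\omega)$, and hence $H=O(\omega^2+\log(1/\varepsilon))$.
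\end{proof}

\subsection{Operation of the Policy}
Each user has a \emph{current probe}, whose due time is known and whose outcome is not. Initially this is its first probe due after time $-1$, which the controller samples from the stationary timetable. In slot $t$ the controller acts as follows.
\begin{enumerate}
\item A user is \emph{eligible} if its current probe is due by time $t$. Scan the eligible users in increasing order of due time, and attempt to transmit for each scanned user that has a packet. Stop after $M'$ attempts or when all eligible users have been scanned.
\item The current probe of each scanned user is \emph{executed}. Its outcome is what actually happened: no packet, a failed attempt or a delivery.
\item If the outcome is not a success, the next probe becomes current. If it is a success, all further probes due by time $t$ are \emph{skipped}, and their outcomes are generated by simulation. The first probe due after $t$ then becomes current.
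\end{enumerate}

Whether a user is scanned does not depend on its own arrival in that slot. So every outcome, real or simulated, has the prescribed law given all outcomes revealed before it. We may therefore assume that the independent stationary timetables are drawn in advance and that the policy reads the outcomes from them. Every current probe is eventually executed, since only finitely many probes due after time $-1$ can precede it.

\section{Performance Analysis: Average Cost Criterion}
\label{s:analysis}
Fix a \emph{tagged} user $n$ in the group, and write $k$, $q$ and $\alpha$ for its parameters. The remaining users of the group are the \emph{other users}. We write $\Prob_n$ and $\Ex_n$ for probability and expectation given the entire timetable of the tagged user.

Consider one of its jobs, with release time $r$ and size $S$, and put $x^*\triangleq r+h(U-1)$. Call the job \emph{active} if one of its probes becomes current. An active job ends with a delivery, in a slot $t_1$. Let $t_0$ be the slot of the user's preceding delivery, with $t_0=-1$ if there is none. All probes of earlier jobs are due by $t_0$, so
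\begin{equation}
\label{eq:t0}
t_0\geqslant\lceil r-h\rceil-k.
\end{equation}
The \emph{delay} of an active job is $\Delta\triangleq(t_1-t_0-k-S)^+$. For any other job, $\Delta\triangleq0$.

We shall prove two bounds on $\Delta$. The first is precise but fails on a rare event. The second is a rough exponential moment bound, which controls the cost of that event.

\subsection{Demand Analysis}
Let $D(I)$ be the number of loaded probes of other users that are due in $I\subset\mathbb R$, and define
\[
Z(x)\triangleq\sup_{\ell\geqslant0}\big\{D[x-\ell,x]-(\sigma+d)\ell\big\}.
\]
The law of $Z(x)$ does not depend on $x$.

\begin{lemma}
\label{lma:Z}
There are absolute constants $a,C>0$, not depending on $C_0$, such that $\Prob\{Z(x)>y\}\leqslant Ce^{-apdy/L}$ for $y\geqslant0$.
\end{lemma}
\begin{proof}
See Appendices~\ref{s:mgf} and~\ref{s:chain}.
\end{proof}

Integration gives $\Ex[e^{\beta Z(x)/L}]\leqslant1+2C\beta/(apd)$ for $0\leqslant\beta\leqslant apd/2$. Since $d\geqslant\theta H$, we have $b/(pd)\leqslant\varepsilon/C_0$ and $J^2/d\leqslant1/C_0$. So, for $C_0$ large enough,
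\begin{equation}
\label{eq:Zmom}
\Ex\big[e^{bZ(x)/L}\big]\leqslant1+\frac\varepsilon4,\qquad\Ex\big[e^{pJ^2Z(x)/L}\big]\leqslant2.
\end{equation}

\subsection{A Verification Lemma for Delivery Times}
Consider the following conditions on a locally finite measure $W_0$ on $\mathbb R$.
\begin{itemize}
\item[](W1) $W_0(x,x+h]\geqslant1$ for every $x$.
\item[](W2) $W_0(y,x]\geqslant1$ whenever at least $L$ other users have loaded probes due in $(y,x]$.
\end{itemize}
The first accounts for the limit of one probe per user per slot, and the second for the limit on channels. Let $\Xi_1$ be the measure that, for each job of another user, places mass $(S'-U)^+$ at the job's last due time, where $S'$ is its size. Define
\[
\Theta(x)\triangleq\sup_{s\leqslant x}\big\{s+(W_0+\Xi_1)[s,x]\big\}.
\]

\begin{lemma}
\label{lma:verif}
If $W_0$ satisfies \textup{(W1)} and \textup{(W2)}, then an active job of the tagged user satisfies
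\[
t_1\leqslant\lceil\Theta(x^*)\rceil+S-U.
\]
\end{lemma}
\begin{proof}
Assume that $\Theta(x^*)<\infty$. Note that $\Theta(x)\geqslant\Theta(y)+(W_0+\Xi_1)(y,x]$ for $y<x$.

We assign a target $\tau(e)$ to certain probes $e$. Let $x$ denote the due time of $e$. If $e$ belongs to another user and $x\leqslant x^*$, let $\tau(e)$ be $\Theta(x)$ minus the number of later probes of its job that are also due at $x$. If $e$ is among the first $U$ probes of the tagged job, let $\tau(e)=\Theta(x)$. The number subtracted is at most $\Xi_1\{x\}$, so
\begin{equation}
\label{eq:tau}
x\leqslant\tau(e)\leqslant\Theta(x),\qquad\tau(e)\geqslant\Theta(y)+W_0(y,x]\quad\text{for }y<x.
\end{equation}

We claim that each such probe that ever becomes current is executed by slot $t\triangleq\lceil\tau(e)\rceil$. We use induction over these finitely many probes, ordered by due time and then by position in their job.

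First, $e$ has become current by the start of slot $t$. If it became current initially or after a delivery in slot $s$, then $x>s$ (with $s=-1$ initially), and so $t>s$. Otherwise it became current on execution of the preceding probe $e'$ of its job. That probe is due at $x$ or at $x-h$. We have $\tau(e')\leqslant\tau(e)-1$, by definition in the first case and by~(\ref{eq:tau}) and (W1) in the second. By induction, $e'$ is executed by slot $t-1$.

Suppose now that $e$ is not executed by slot $t$. Its user is eligible in slot $t$, so $M'$ loaded probes with earlier due times are executed in that slot. They belong to distinct users, and at least $M'-1$ of these are not the tagged user. Let $y$ be the earliest due time among the latter. By induction $t\leqslant\lceil\Theta(y)\rceil$, so $\Theta(y)>t-1$. At least $M'-2=L$ of those probes are due in $(y,x]$. By (W2) and~(\ref{eq:tau}), $\tau(e)>t$, a contradiction. This proves the claim.

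If $S\leqslant U$, the claim and (W1) give $t_1\leqslant\lceil\Theta(x^*-h(U-S))\rceil\leqslant\lceil\Theta(x^*)\rceil-(U-S)$. If $S>U$, the $U$th probe is executed by slot $\lceil\Theta(x^*)\rceil$. After that slot no other user has a current probe due before $x^*$. The tagged user is then scanned first in every slot, and it finishes within $S-U$ further slots.
\end{proof}

\subsection{Typical Delay Analysis and Conditions (W1) and (W2)}
We use the maximal ergodic inequality (see, e.g.,~\cite{krengel}) in the following form. If $\Xi$ is a stationary random measure on $\mathbb R$ with mean mass $\iota$ per unit length, then for every $x$ and every $\xi>0$,
\begin{equation}
\label{eq:max}
\Prob\big\{\Xi[x-\ell,x]>\xi\ell\text{ for some }\ell\geqslant0\big\}\leqslant\iota/\xi.
\end{equation}
We call $\iota$ the \emph{intensity} of $\Xi$. Define
\[
\Delta^\circ(r)\triangleq\big\lceil r-h+\eta U+Z(x^*)/L\big\rceil-\lceil r-h\rceil.
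\]

\begin{lemma}
\label{lma:fine}
$\Prob_n\{\Delta>\Delta^\circ(r)\}\leqslant e^{-3\Lambda/4}$.
\end{lemma}
\begin{proof}
We build $W_0$ from the timetables of the other users, as a main term plus a correction $\Xi_0$ of small intensity.

\emph{Heavy group.} Let $\Xi_0$ be Lebesgue measure restricted to the union of all intervals $(y,y+h]$ with $D(y,y+h]<L$. Put
\[
W_0\triangleq D/L+\Xi_0,\qquad\xi\triangleq d/L.
\]
Conditions (W1) and (W2) are immediate.

The intensity of $\Xi_0$ is the probability that $0$ belongs to that union. In this event $D(I)<L$ for one of the intervals $I=(y',y'+1+\eta/2]$, where $y'$ is a multiple of $\eta/2$ in $[-h,0]$. There are at most $5/\eta$ such intervals.

Fix one of them, and count only loaded probes that are among the first $U$ of their job. Each user contributes at most one, because $|I|<h$. The count is thus a sum of independent Bernoulli variables. Its mean is at most $2\sigma$ and equals
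\[
\Big(1+\frac\eta2\Big)\sum_{m\ne n}\frac{\alpha_m}{\mu_m}(1-q_m^U)\geqslant\Big(1+\frac\eta4\Big)\sigma-2\geqslant L+\frac{\eta\sigma}8.
\]
The last step uses $\eta\sigma\geqslant2048\,\theta\Lambda^2\geqslant40d$. Chernoff's bound gives $\Prob\{D(I)<L\}\leqslant e^{-\eta^2\sigma/256}\leqslant e^{-\Lambda}$. So $\Xi_0$ has intensity at most $5e^{-\Lambda}/\eta$.

\emph{Light group.} For each loaded probe of a user $m\ne n$, due at time $y'$, let $\Xi_0$ have a unit atom at $y'$ if at least $L-1$ users besides $m$ and $n$ have loaded probes due in $(y'-h,y']$. Put
\[
W_0\triangleq h^{-1}\,\mathrm{Leb}+\Xi_0,\qquad\xi\triangleq\eta/h.
\]
Then (W1) holds, and so does (W2) when $x-y\geqslant h$. If $x-y<h$ and the hypothesis of (W2) holds, then the last loaded probe of another user in $(y,x]$ carries an atom of $\Xi_0$. So (W2) holds in this case too.

For fixed $m$ and $y'$, the number of users in the definition of $\Xi_0$ is a sum of independent Bernoulli variables. It is independent of the timetable of $m$, and its mean is at most $h\sigma$. Since $\eta\sigma\leqslant d/2$, we have $L-1\geqslant h\sigma+d$. By Bernstein's inequality, the sum reaches $L-1$ with probability at most $\exp(-d^2/(4\sigma+d))\leqslant e^{-\Lambda}$. So $\Xi_0$ has intensity at most $\sigma e^{-\Lambda}$.

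\emph{Conclusion.} The intensity of $\Xi_1$ is $\sum_{m\ne n}\alpha_mq_m^U/p_m\leqslant\sigma e^{-\Lambda}/p$. In both cases, then, $\Xi\triangleq\Xi_0+\Xi_1$ is stationary, is independent of the tagged timetable, and has intensity at most $(5/\eta+2\rho/p)e^{-\Lambda}$. Also, $1/\xi\leqslant\rho+3+2/\eta$. By~(\ref{eq:max}) and~(\ref{eq:par}), with $\Prob_n$-probability at least $1-e^{-3\Lambda/4}$,
\[
\Xi[x^*-\ell,x^*]\leqslant\xi\ell\qquad\text{for all }\ell\geqslant0.
\]
On this event $\Theta(x^*)\leqslant x^*+Z(x^*)/L$. This follows from $(\sigma+d)/L+\xi\leqslant1$ for a heavy group, and from $1/h+\xi=1$ for a light one. Since $x^*=r-h+U+\eta U$, Lemma~\ref{lma:verif} and~(\ref{eq:t0}) give $\Delta\leqslant\Delta^\circ(r)$.
\end{proof}

\subsection{Exponential Moment Analysis}
Let $V(x)$ be the number of loaded probes of other users that are due by time $x$ and are executed in slot $\lceil x\rceil$ or later.

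\begin{lemma}
\label{lma:backlog}
$\Ex_n\big[e^{2\kappa JV(x)/M'}\big]\leqslant e^{3J^2}$ for every $x$.
\end{lemma}
\begin{proof}
We may assume that $x>-1$, since otherwise $V(x)=0$. Call a slot \emph{unsaturated} if the group makes fewer than $M'$ attempts in it.

Fix a slot $s\geqslant0$. For each other user $m$ that is eligible in slot $s$, let $B_m$ be the indicator that its current probe is loaded. Let $Q_m$ be the number of later loaded probes in the same job. Put $I_s\triangleq\sum_mQ_m$ if slot $s$ is unsaturated, and $I_s\triangleq0$ otherwise. Put also $I_{-1}\triangleq0$.

Given the tagged timetable and the history before slot $s$, the pairs $(B_m,Q_m)$ are independent. Given also the outcome of the current probe, $Q_m$ is either zero or geometric with parameter $\mu_m$. Such a geometric variable has moment generating function at most $1/(1-\gamma/\mu_m)$ for $0\leqslant\gamma<\mu_m$. The conditional mean of $e^{-B_m+pQ_m/2}$ is therefore at most
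\[
\frac{1-\lambda_m/2}{1-p/(2\mu_m)}\leqslant1.
\]
In an unsaturated slot all eligible users are scanned, so $\sum_mB_m<M'$. Hence
\begin{equation}
\label{eq:Is}
\Ex_n\big[e^{pI_s/2}\big]\leqslant1+e^{M'}\,\Ex_n\Big[\prod_me^{-B_m+pQ_m/2}\Big]\leqslant2e^{M'}.
\end{equation}

Now let $t=\lceil x\rceil$, and let $s$ be the last unsaturated slot before $t$, or $-1$ if there is none. In each of the slots $s+1,\dots,t-1$, the other users execute at least $M'-1\geqslant\sigma+2d$ loaded probes, all due by $x$.

By the skipping rule, a probe that is due by $s$ and executed after slot $s$ belongs to the job that its user, then eligible, held in slot $s$. Therefore
\[
V(x)+(\sigma+2d)(t-1-s)\leqslant I_s+D(s,x]\leqslant I_s+(\sigma+d)(t-s)+Z(x).
\]
It follows that
\[
V(x)\leqslant L+I^*+Z(x),\qquad\text{where }I^*\triangleq\max_{-1\leqslant s<t}\{I_s-d(t-1-s)\}.
\]
Summing~(\ref{eq:Is}) over $s$ gives $\Ex_n[e^{pI^*/2}]\leqslant2e^{M'}/(1-e^{-p/2})\leqslant8e^{M'}/p\leqslant e^{2M'}$, because $M'\geqslant H$. Since $M'\geqslant2J^2$, Jensen's inequality gives $\Ex_n[e^{pJ^2I^*/M'}]\leqslant e^{4J^2}$.

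Finally, $2\kappa J\leqslant pJ^2/2$. By the Cauchy--Schwarz inequality and~(\ref{eq:Zmom}),
\[
\Ex_n\big[e^{2\kappa JV(x)/M'}\big]\leqslant e^{J^2/2}\cdot e^{2J^2}\cdot\sqrt2\leqslant e^{3J^2}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lma:crude}
$\Ex_n[e^{2\kappa\Delta}]\leqslant e^{5\Lambda/8}$.
\end{lemma}
\begin{proof}
Divide the probes of the tagged job into blocks $j=1,\dots,J$. Block $j$ contains those numbered $(j-1)w+1,\dots,jw$, and block $J$ also contains all later ones. The probes in block $j$ are due by $x_j\triangleq r+h(jw-1)$. Put
\[
T_j\triangleq r-h+\eta U+w+\sum_{l=1}^j\frac{V(x_l)}{M'},\qquad0\leqslant j\leqslant J.
\]

Suppose that the job is active. We show by induction on $j$ that probe $i$ of block $j$, unless it is due by $t_0$, is executed by time $i+T_j$. Let $v\triangleq(j-1)w+T_{j-1}$, and note that $v\geqslant x_j>t_0$. By induction, no probe of an earlier block remains to be executed after time $v$.

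Thus, in every slot after $v$ and until block $j$ is finished, the tagged user is eligible with a probe of block $j$. If it is not scanned in such a slot, then $M'$ of the probes counted by $V(x_j)$ are executed. This happens at most $V(x_j)/M'$ times. So probe $i$ is executed by time $v+i-(j-1)w+V(x_j)/M'=i+T_j$, as claimed.

In particular $t_1\leqslant S+T_J$. By~(\ref{eq:t0}),
\[
\Delta\leqslant\eta U+w+\sum_{j=1}^J\frac{V(x_j)}{M'},
\]
and this also holds for a job that is not active. We have $2\kappa\eta U\leqslant1/4$ and $2\kappa w\leqslant\Lambda/2$. H\"older's inequality and Lemma~\ref{lma:backlog} now give $\Ex_n[e^{2\kappa\Delta}]\leqslant\exp(1/4+\Lambda/2+3J^2)$. The result follows from~(\ref{eq:par}).
\end{proof}

\subsection{Cost Metric Analysis}
\begin{proof}[Proof of Theorem~\ref{the:main}]
Lemma~\ref{lma:count} bounds the number of channels. Fix a cost function $c$, and put $\Gamma_j\triangleq\Ex[\Gamma(k+S+j)]$, with $S$ geometric with parameter $p_n$. We may assume that $\Gamma_0<\infty$. By memorylessness, $\Ex[f(S)]\geqslant q\,\Ex[f(S+1)]$ for every $f\geqslant0$. Hence $\Gamma_j\leqslant\Gamma_{j-1}/q$, and
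\begin{equation}
\label{eq:incr}
\Ex[c(k+S+j)]=\Gamma_j-\Gamma_{j-1}\leqslant(q^{-j}-q^{1-j})\,\Gamma_0,\qquad j\geqslant1.
\end{equation}

Lemmas~\ref{lma:fine} and~\ref{lma:crude}, together with $e^{-\kappa}\leqslant q$, give
\[
\Prob_n\{\Delta\geqslant j\}\leqslant P_j(r)\triangleq\Prob\{\Delta^\circ(r)\geqslant j\}+\min\big\{e^{-3\Lambda/4},\,e^{5\Lambda/8}q^{2j}\big\},
\]
where $r$ is treated as a constant on the right. This bound has period $1$ in $r$ and does not depend on $S$. Thus
\[
\Ex_n[\Gamma(k+S+\Delta)]\leqslant f(r,S)\triangleq\Gamma(k+S)+\sum_{j\geqslant1}P_j(r)\,c(k+S+j).
\]
Since $\int_1^\infty\min\{e^{-3\Lambda/4},e^{5\Lambda/8}u^{-2}\}\,du\leqslant2e^{-\Lambda/16}\leqslant\varepsilon/4$, we obtain from~(\ref{eq:incr}), for fixed $r$,
\[
\Ex[f(r,S)]\leqslant\Gamma_0\,\psi(r),\qquad\psi(r)\triangleq\Ex\big[q^{-\Delta^\circ(r)}\big]+\frac\varepsilon4.
\]

For $z\geqslant0$ with fractional part $\{z\}$, the inequality $1/q\leqslant1+b$ gives
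\[
\int_0^1q^{-(\lceil u+z\rceil-\lceil u\rceil)}\,du=q^{-\lfloor z\rfloor}\big(1+\{z\}(1/q-1)\big)\leqslant e^{bz}.
\]
By~(\ref{eq:Zmom}) and $b\eta U=\varepsilon/8$, the periodic function $\psi$ is therefore bounded and satisfies
\begin{equation}
\label{eq:psi}
\int_0^1\psi(r)\,dr\leqslant e^{\varepsilon/8}\Big(1+\frac\varepsilon4\Big)+\frac\varepsilon4\leqslant1+\varepsilon.
\end{equation}

For consecutive deliveries in slots $t_0$ and $t_1$, the user's cost over slots $t_0+1,\dots,t_1$ is $\Gamma(t_1-t_0)\leqslant\Gamma(k+S+\Delta)$. If $t_0<T$, the corresponding job is released in $(-1-hU,\,T+k+h]$, by~(\ref{eq:t0}). Distinct deliveries correspond to distinct jobs. Apply Campbell's formula to the stationary process of releases, marked by the job sizes. It bounds the expected cost of all these intervals by
\[
\alpha\int_{-1-hU}^{T+k+h}\Ex[f(r,S)]\,dr\leqslant\alpha\Gamma_0(1+\varepsilon)T+O(1)\qquad\text{as }T\to\infty,
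\]
where we have used~(\ref{eq:psi}).

The cost up to the first delivery has finite mean. To see this, apply the same estimate with $T=0$ to the cost function $c(\,\cdot+X_n(0)-1)$, noting that $\Gamma_{X_n(0)-1}<\infty$. Hence $F_n^\pi(c)\leqslant(1+\varepsilon)\alpha\Gamma_0$. By~(\ref{eq:metrics}) and~(\ref{eq:rates}), $\alpha\Gamma_0\leqslant F_n^k(c)$, which completes the proof.
\end{proof}

\section{Necessity of Spare Channels: Threshold-Type Costs}
\label{s:lower}
Both examples below have identical users with $p_n=1/2$. We use the fact that a binomial variable $Y$ with parameters $(2m,1/2)$ satisfies
\begin{equation}
\label{eq:bin}
\Ex[(Y-m)^+]=\Ex[(m-Y)^+]=\frac m2\binom{2m}m4^{-m}\geqslant\frac{\sqrt m}4.
\end{equation}

\subsection{No Spare Channels}
\begin{proposition}
\label{pro:zero}
For every $M\geqslant1$, the ratio $F^*(M)/F^{\rm R}(M)$ is unbounded over instances with $\lambda_n=1$ and $\mu_n=1/2$.
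\end{proposition}
\begin{proof}
Take an even $j\geqslant4$, $N=Mj/2$ and $c_n(i)=1_{\{i>j\}}$. By~(\ref{eq:metrics}), the threshold $j-2$ has work metric $2/j$ and cost metric $1/(2j)$. Hence $F^{\rm R}(M)\leqslant M/4$.

Under a policy in $\Pi(M)$, a user whose AoI is at most $j$ at a time $t\geqslant j$ has had a delivery in the preceding $j$ slots. These slots contain at most $Mj=2N$ attempts. The number of such users is therefore stochastically at most binomial with parameters $(2N,1/2)$. By~(\ref{eq:bin}), $F^*(M)\geqslant\sqrt N/4$. Now let $j\to\infty$.
\end{proof}

\subsection{Dependence on the Accuracy}
\begin{proposition}
\label{pro:eps}
For every $0<\varepsilon\leqslant1/8$ there is an instance with $\lambda_n=1/2$ and $\mu_n=1$ in which, for any integer $K'\geqslant0$, the inequality $F^*(M+K')\leqslant(1+\varepsilon)F^{\rm R}(M)$ implies $K'\geqslant1/(128\varepsilon)$.
\end{proposition}
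\begin{proof}
Take $M=\lfloor1/(8\varepsilon)\rfloor^2$, $N=2M$ and $c_n(i)=1_{\{i>1\}}$. Zero thresholds give $F^{\rm R}(M)\leqslant M$.

Let $Y$ be the number of arrivals in a slot. With $M+K'$ channels, the expected cost in the next slot is at least
\[
2M-\Ex[\min\{Y,M+K'\}]=M+\Ex[(Y-M-K')^+]\geqslant M+\frac{\sqrt M}4-K'.
\]
Hence $K'\geqslant\sqrt M/4-\varepsilon M\geqslant\sqrt M/8\geqslant1/(128\varepsilon)$.
\end{proof}

In particular, with random arrivals no bounded number of spare channels attains Whittle's bound exactly.

\section{Discussion}
\label{s:disc}
For general nondecreasing costs, Whittle's relaxation can underestimate the optimal cost by any factor. It is nevertheless an accurate measure of the capacity required. If the $p_n$ lie in a fixed closed subinterval of $(0,1)$, the AoI tails that it promises are delivered within a factor $1+\varepsilon$ with $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ spare channels, however large the system. The index formula of~\cite{nm} supplies the thresholds, and the scheduler needs no further knowledge of the costs.

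Users with $p_n=1$ lie outside our theorems. If their load is $\rho'$, the schedule of~\cite{bnl} serves each of them at least once every $k_n+1$ slots on $\rho'+O(\log(2+\rho'))$ separate channels. Their cost metrics are then at most $F_n^{k_n}(c)$, because $\Gamma(y)/y$ is nondecreasing.

We have not optimized the constant in~(\ref{eq:K}), and the value that the proof gives is large. We do not know whether the logarithmic factor in $\varepsilon$, or the dependence on $\underline p$ and $\underline q$, can be removed. Our analysis makes no claim about Whittle's index policy itself. The discounted criterion and models with buffers are natural next cases.

\section*{Abbreviations}
\begin{tabular}{@{}ll}
AoI & Age of Information\\
RMABP & Restless multi-armed bandit problem
\end{tabular}

\appendix
\section{Moment Generating Function of the Demand}
\label{s:mgf}
As the first step toward Lemma~\ref{lma:Z}, we show that, for every bounded interval $I$,
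\begin{equation}
\label{eq:mgf}
\log\Ex\big[e^{\gamma D(I)}\big]\leqslant\gamma\sigma|I|\Big(1+\frac{4\gamma}p\Big),\qquad0\leqslant\gamma\leqslant\frac p4.
\end{equation}
Fix a user $m$. Let $D_m$ and $D_m^+$ be the numbers of its loaded probes and of its successes that are due in $I$.

The due times of its successes form a stationary renewal process with rate $\alpha_m$. The gaps are distributed as $\zeta=k_m+h\min\{S,U\}$, with $S$ geometric. By memorylessness, $\Ex[\zeta-v\mid\zeta>v]\leqslant\Ex[\zeta]$ whenever $v\geqslant0$ and $\Prob\{\zeta>v\}>0$.

Let $R(u)$ be the expected number of renewals in $(0,u]$ after a renewal at $0$. Wald's identity gives $(R(u)+1)\Ex[\zeta]\leqslant u+\Ex[\zeta]$, that is, $R(u)\leqslant\alpha_mu$. This is a classical bound from reliability theory~\cite{bp}. By induction, the convolution powers satisfy $R^{*j}(u)\leqslant(\alpha_mu)^j/j!$. Counting increasing $j$-tuples of renewals in $I$ gives
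\[
\Ex\binom{D_m^+}j=\alpha_m\int_0^{|I|}R^{*(j-1)}(u)\,du\leqslant\frac{(\alpha_m|I|)^j}{j!},\qquad j\geqslant1.
\]
Hence $\Ex[v^{D_m^+}]\leqslant\exp((v-1)\alpha_m|I|)$ for $v\geqslant1$.

Put $z\triangleq1-(1-e^{-2\gamma})/\mu_m\geqslant1-2\gamma/\mu_m\geqslant1/2$. Give a probe the weight $1$, $e^{2\gamma}$ or $e^{2\gamma}z$, according as it is empty, a failure or a success. The mean weight is $1$, and a probe's due time is determined before its outcome. The running product of the weights of the probes due in $I$ is thus a nonnegative martingale. So $\Ex[e^{2\gamma D_m}z^{D_m^+}]\leqslant1$. By the Cauchy--Schwarz inequality,
\[
\Ex\big[e^{\gamma D_m}\big]\leqslant\Ex\big[z^{-D_m^+}\big]^{1/2}\leqslant\exp\bigg(\frac{\alpha_m}{\mu_m}\,\frac{\gamma|I|}{1-2\gamma/\mu_m}\bigg)\leqslant\exp\bigg(\frac{\alpha_m}{\mu_m}\,\gamma|I|\Big(1+\frac{4\gamma}p\Big)\bigg).
\]
Multiplying over the other users proves~(\ref{eq:mgf}).

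\section{Maximal Fluctuation of the Demand}
\label{s:chain}
\begin{proof}[Proof of Lemma~\ref{lma:Z}]
We use dyadic chaining. Call $D(I)-\sigma|I|$ the \emph{excess} of $I$. By~(\ref{eq:mgf}) and $\sigma\leqslant L$,
\begin{equation}
\label{eq:chern}
\Prob\{D(I)-\sigma|I|>v\}\leqslant\exp\big(-\gamma v+4\gamma^2L|I|/p\big),\qquad0\leqslant\gamma\leqslant p/4.
\end{equation}
Put $u\triangleq pdy/L$ and $T\triangleq y/d$. By enlarging $C$, we may assume that $u\geqslant1$. Choose the integer $i^*$ with $2L/d\leqslant2^{i^*}<4L/d$. Almost surely, no probe is due at $x$ minus a multiple of $T2^{-i^*}$.

Suppose that $Z(x)>y$. Then, for some $j\geqslant1$ and some $\ell\in((j-1)T,jT]$, the excess of $[x-\ell,x]$ is greater than $jy$. Round $\ell$ up to a multiple $\ell'$ of $T2^{-i^*}$. Since $\sigma T2^{-i^*}\leqslant y/2$, the excess of $[x-\ell',x]$ is greater than $jy/2$.

Split this interval into $[x-(j-1)T,x]$ and dyadic subintervals of $[x-jT,x-(j-1)T]$, with at most one of each length $T2^{-i}$, $0\leqslant i\leqslant i^*$. Since $\sum_{i\geqslant0}2^{-i/4}<7$, one of the following occurs:
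\begin{enumerate}[label=(\roman*)]
\item $[x-(j-1)T,x]$ has excess greater than $jy/4$;
\item for some $i\leqslant i^*$, one of the $2^i$ dyadic subintervals of length $T2^{-i}$ has excess greater than $jy2^{-i/4}/28$.
\end{enumerate}
Apply~(\ref{eq:chern}) with $\gamma=pd/(224L)$ in case (i), and with $\gamma=2^{i/2}pd/(224L)$ in case (ii). Both values are at most $p/4$, because $2^i<4L/d$ and $d\leqslant L$. With $a\triangleq1/(224\cdot56)$, the probability is at most $e^{-auj}$ in case (i), and at most $e^{-auj2^{i/4}}$ for each interval in case (ii). Therefore
\[
\Prob\{Z(x)>y\}\leqslant\sum_{j\geqslant1}\Big(e^{-auj}+\sum_{i\geqslant0}2^ie^{-auj2^{i/4}}\Big)\leqslant Ce^{-au}
\]
for $u\geqslant1$, with an absolute constant $C$.
\end{proof}

\end{document}
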